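\documentclass[12pt]{article}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=2.5cm]{geometry}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\newcommand{\PP}{\mathbb P}
\newcommand{\EE}{\mathbb E}
\newcommand{\RR}{\mathbb R}
\newcommand{\ZZ}{\mathbb Z}
\newcommand{\err}{\mathrm{err}}
\newcommand{\tr}{\mathrm{tr}\,}
\newcommand{\Win}{\mathcal W}

\begin{document}
\title{Exact minimax accuracy for locating changes in the memory or self-similarity parameter of a Gaussian process}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study the estimation of the instants at which the long-range dependence or self-similarity parameter of a Gaussian time series changes. The frame is semi-parametric: on each segment the spectral density is a power law up to a relative error $L|\lambda|^\beta$. The number of changes is unknown and may grow with the sample size. A wavelet estimator is shown to locate a jump of size $\Delta$ in the exponent within $O_P(\Delta^{-2-1/\beta})$ observations, with exponential tails, without knowledge of $\Delta$, $\beta$ or $L$. This rate is optimal, and we determine the constant. As $\Delta\to0$, the minimax mean squared error is equivalent to $16\zeta(3)/I(\Delta)^2$, where $I(\Delta)=K_\beta(2L)^{-1/\beta}\Delta^{2+1/\beta}$ and $K_\beta$ is the minimum of an explicit function of one variable. The required length of the segments is optimal up to a constant and an iterated logarithm. The results are applied to long memory processes and to fractional Brownian motions.
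\end{abstract}
{\em Keywords:} Long-range dependence; Self-similarity; Multiple change points; Wavelets; Minimax risk; Adaptive estimation.

\section{Introduction}

The heart rate of a marathon runner has a power-law spectrum whose exponent may move as the athlete tires. This led Bardet and Kammoun \cite{BK} to the problem of dating the abrupt changes of such an exponent from $N$ observations of a Gaussian process, with no parametric model for the spectrum. Their main result, Theorem 2.1 of \cite{BK}, is a convergence rate for the minimizer of a contrast built from wavelet variances. The number $m$ of changes is known, the jumps are fixed, and the segments have lengths proportional to $N$. For long memory processes the bound on the error is slightly larger than $N^{3/5}$ observations. For fractional Brownian motions (FBM) the result requires the Hurst parameters to differ by less than $1/2$. Several of the jumps estimated from their data are small, which raises the question of how the attainable accuracy depends on the size of the jump.

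We answer this question up to a factor $1+o(1)$. Suppose that on each segment the spectral density is proportional to $|\lambda|^{-\alpha}(1+g(\lambda))$ with $|g(\lambda)|\le L|\lambda|^\beta$. For a jump of size $\Delta$ in $\alpha$, set
\begin{equation}\label{I}
\lambda_\Delta=\Big(\frac{\Delta}{2L}\Big)^{1/\beta},\qquad
K_\beta=\frac1{2\pi}\min_{b\in\RR}\int_0^\infty\big(|b-\log x|-x^\beta\big)_+^2\,dx,\qquad
I(\Delta)=K_\beta\Delta^2\lambda_\Delta .
\end{equation}
We construct an estimator that recovers $m$ and locates the jump with an error of order $1/I(\Delta)$, with no logarithmic factor (Theorem \ref{rate}). For small jumps its mean squared error is asymptotically at most $(16\zeta(3)+\varepsilon)/I(\Delta)^2$, where $\zeta$ is the Riemann zeta function and $\varepsilon$ is as small as one wishes (Theorem \ref{sharp}). No estimator does better in the worst case, even if it is given the spectral densities (Theorem \ref{lower}). Two particular cases are detailed.
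\begin{enumerate}
\item For the long memory processes of \cite{BK}, the convergence rate $N^{2/5-}$ for the relative change instants becomes $N$. A small jump is located within $O_P(\Delta^{-5/2})$ observations (Corollary \ref{LRD}).
\item For FBM the rate is also $N$, and the restriction on the Hurst parameters disappears. The same estimator locates a small jump within $O_P(\Delta^{-2})$ observations (Corollary \ref{FBM}).
\end{enumerate}
We work with time series only. The continuous-time band-limited model, which is the third example of \cite{BK}, is not covered.

The closest later work is that of Bardet and Guenaizi \cite{BG}. They use a penalized local Whittle contrast for linear, possibly non-Gaussian, processes with an unknown number of fixed changes. Their error bound is slightly larger than $N^{(1+\beta)/(1+2\beta)}$, and they attribute the loss with respect to the parametric case partly to the semi-parametric frame. In the parametric case, Lavielle and Lude\~na \cite{LL} obtained a bounded error with the Whittle contrast; they also studied a non-parametric contrast based on the spectral measure. A bounded error is also known for one change in the marginal law of a long memory sequence (Ben Hariz, Wylie and Zhang \cite{BWZ}). Non-parametric changes of spectrum are treated by Casini and Perron \cite{CP} and, for one change under geometric mixing, by Mosaferi, Safikhani and Bai \cite{MSB}. Tests for a change of the memory or Hurst parameter are given in \cite{IL,Bi}. To our knowledge, neither the minimax rate nor the minimax constant was known for the location of a semi-parametric change of memory.

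Our construction uses several known ideas. Wavelet analysis of scaling exponents goes back to Flandrin \cite{Fl}; see \cite{MRT} for the semi-parametric theory. Retaining the shortest significant windows first is in the spirit of \cite{BCF,VFLR}, with thresholds depending on the length as in \cite{DS}. Cumulative sums of squared wavelet coefficients are used in \cite{CF}, and generalized least squares weights in \cite{BK}. The efficiency of the posterior mean for a change point is due to Ibragimov and Has'minskii \cite{IH}, and the value $16\zeta(3)$ to Rubin and Song \cite{RS}. The least favourable spectra are perturbations near the origin, as in Giraitis, Robinson and Samarov \cite{GRS}, with a thresholded shape familiar from Sacks and Ylvisaker \cite{SY}.

Section \ref{main} contains the assumptions, the estimator and the theorems. Section \ref{appli} treats the two examples, and the proofs are in Section \ref{proofs}.

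\section{Main results}\label{main}

\subsection{Notations and assumptions}

Fix $A\ge1$, $\beta>0$, $L>0$ and an integer $p$ with $2p\ge A+\beta+2$. We observe $X_1,\dots,X_N$ with $N\ge16$, and write $\nabla X_t=X_{t+1}-X_t$. A spectral density $f$ corresponds to the covariances $\int_{-\pi}^\pi e^{iu\lambda}f(\lambda)\,d\lambda$.

\medskip\noindent{\bf Assumption M:} There are integers $0=k_0<k_1<\dots<k_{m+1}=N$ and zero-mean stationary Gaussian sequences $(V^{(j)}_t)_{t\in\ZZ}$, $0\le j\le m$, such that $\nabla^pX_t=V_t^{(j)}$ for $k_j<t\le k_{j+1}-p$. The spectral density of $V^{(j)}$ is $|1-e^{i\lambda}|^{2p}f_j(\lambda)$, where
\[
f_j(\lambda)=\sigma_j^2\,|\lambda|^{-\alpha_j}\big(1+g_j(\lambda)\big),\qquad
\sigma_j>0,\quad|\alpha_j|\le A,\quad|g_j(\lambda)|\le L|\lambda|^\beta,
\]
and $\Delta_j:=|\alpha_j-\alpha_{j-1}|>0$ for $1\le j\le m$.

\medskip
The dependence between segments is arbitrary. Each segment may carry its own polynomial trend of degree less than $p$, and the path may jump by any amount at $k_j$. We put
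\[
n_j=\min(k_j-k_{j-1},\,k_{j+1}-k_j),\qquad I_j=I(\Delta_j),\qquad z(h)=\log\frac{N\log N}{h}.
\]
Note that $z(h)\ge1$ for $h\le N$. The integral in \eqref{I} is finite, positive and convex in $b$, and it tends to infinity with $|b|$. Hence the minimum is attained and $0<K_\beta<\infty$.

The meaning of \eqref{I} is the following. At the frequency $\lambda_\Delta x$, the logarithm of $f_j/f_{j-1}$ is close to $\pm\Delta(b-\log x)$ plus a term of size at most $\Delta x^\beta$ coming from $g_j$ and $g_{j-1}$. This term can hide the jump at all frequencies much larger than $\lambda_\Delta$. To first order, $I(\Delta)$ is the smallest value that it leaves to the information $\frac1{4\pi}\int\log^2(f_j/f_{j-1})$.

The next assumption is used only for the exact constant. Fix a nondecreasing function $\omega$ with $\omega(0+)=0$ and $\omega(x)\ge\sqrt x$.

\medskip\noindent{\bf Assumption D:} For $1\le j\le m$, the pair $(V^{(j-1)},V^{(j)})$ is stationary and Gaussian. Its cross-spectral density is $\chi_j(\lambda)$ times the geometric mean of the two spectral densities, and $|\chi_j(\lambda)-\chi_j^0|\le\omega(\lambda+\Delta_j)$ on $(0,\pi]$ for some complex number $\chi_j^0$ of modulus at most one.

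\medskip
This covers independent segments ($\chi_j=0$) and segments obtained from one noise by filters with nonnegative transfer functions ($\chi_j=1$). For a suitable $\omega$ it also covers FARIMA$(0,d,0)$ segments with common innovations.

For an integer scale $a\ge1$, define the spline wavelet coefficients
\[
e(a,t)=\sum_{u\ge0}\psi_a(u)X_{t+u},\qquad\text{where}\quad
\sum_{u\ge0}\psi_a(u)s^u=a^{1/2-p}\,\frac{(1-s^a)^{2p}}{(1-s)^p},
\]
with $X_t=0$ outside the sample. This polynomial has degree less than $2pa$ and is divisible by $(1-s)^p$. Thus $e(a,\cdot)$ is a filtered version of $\nabla^pX$. The same filter applied to $V^{(j)}$ gives a stationary sequence $e^{(j)}(a,\cdot)$, with variance denoted $v_j(a)$, and $e(a,t)=e^{(j)}(a,t)$ for $k_j<t\le k_{j+1}-2pa$.

Finally, let $r_1=0,r_2,r_3,\dots$ enumerate the nonnegative rationals. For $\xi>0$, $|\alpha|\le A$ and $\ell\ge1$, set
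\[
w(\xi)=\frac{(2\sin(\xi/2))^{4p}}{\xi^{2p}},\qquad
q_\alpha(\xi)=\frac{w(\xi)\xi^{-\alpha}}{\int_0^\infty w(x)x^{-\alpha}dx},
\]
\[
\Gamma(\alpha)=\Big(2\pi\int_0^\infty q_\alpha(\xi)^2\cos(r_i\xi)\cos(r_{i'}\xi)\,d\xi\Big)_{1\le i,i'\le\ell}.
\]
The matrix $\Gamma(\alpha)$ is positive definite and continuous in $\alpha$.

\subsection{Estimation of the change instants}

The estimator depends on $p$, on a threshold $\kappa\ge4p$ and on a number of lags $\ell\ge1$. We call the integers $1,2,4,\dots$ dyadic. A {\em block} is an integer interval $B=(ih,(i+1)h]\subset(0,N]$ with $i$ an integer and $h\ge2$ dyadic. Let $S_B(a)$ be the average of $e(a,t)^2$ over the first half of $B$. For two blocks $B_-$, $B_+$ of length $h$, put
\[
\widehat d(a)=\frac{S_{B_+}(a)-S_{B_-}(a)}{S_{B_+}(a)+S_{B_-}(a)},\qquad
\nu_h(a)=\sqrt{\frac{\kappa\,a\,z(h)}{h}},
\]
with $0/0=0$. A dyadic scale $a$ is {\em significant} for $(B_-,B_+)$ if $|\widehat d(a)|>\nu_h(a)$. This forces $\nu_h(a)<1$, hence $2pa\le h/2$, so that $S_{B_\pm}(a)$ involves only the observations in $B_\pm$.

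\medskip\noindent{\em Step 1: isolation.} A {\em window} is a union of three consecutive blocks of equal length. It is {\em flagged} if some scale is significant for its first and third blocks. Go through the flagged windows by increasing length, and retain each one that is disjoint from those already retained. This gives windows $\Win_1,\dots,\Win_{\widehat m}$, numbered from left to right. The remaining steps are applied to each $\Win_j$.

\medskip\noindent{\em Step 2: choice of scales.} Let $\widehat n_j$ be the length of the shorter of the two gaps separating $\Win_j$ from its neighbours or from the ends of the sample. Let $h$ be the largest dyadic integer not exceeding $\widehat n_j/2$. Take as $B_-$ and $B_+$ the nearest blocks of length $h$ lying entirely to the left and to the right of $\Win_j$. For $\eta\in[1/8,1/4]$, let $\widehat a(\eta)$ maximize $|\widehat d(a)|a^{-\eta}$ among the significant scales. Let $\widehat\pi(a)$ be the proportion of the interval $[1/8,1/4]$ on which $\widehat a(\eta)=a$.

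\medskip\noindent{\em Step 3: first location.} For each significant $a$, let $\check k(a)$ maximize over $k\in\Win_j$ the sum
\[
-\widehat d(a)\sum_{t=1}^k\Big(e(a,t)^2-\frac{S_{B_-}(a)+S_{B_+}(a)}2\Big).
\]

\noindent{\em Step 4: refinement.} Let $R_t=\big(e(a,t)\,e(a,t+\lfloor r_ia\rfloor)\big)_{1\le i\le\ell}$, and let $\bar R_\pm$ be its average over the first half of $B_\pm$. Let $\widehat\alpha$ be the projection of $\log_2(S_{B_-}(2a)/S_{B_-}(a))$ on $[-A,A]$. Define $\Lambda_t$ by truncating
\begin{equation}\label{Lambda}
\frac{(\bar R_--\bar R_+)'\,\Gamma(\widehat\alpha)^{-1}\big(R_t-\frac12(\bar R_-+\bar R_+)\big)}{a\,S_{B_-}(a)^2}
\end{equation}
at the levels $\pm|\widehat d(a)|^{1/2}/a$. On the integers $k$ such that $|k-\check k(a)|\le\ell a/\widehat d(a)^2$, consider the probability proportional to $\exp(\sum_{t\le k}\Lambda_t)$, where the sum starts at the left end of this range. Let $\widetilde k(a)$ be its mean, projected on the convex hull of $\Win_j$. The estimator is
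\[
\widehat k_j=\sum_a\widehat\pi(a)\,\widetilde k(a).
\]
Ties are broken by any fixed rule. If one of Steps 2 to 4 cannot be carried out, $\widehat k_j$ is the midpoint of $\Win_j$.

For any procedure we write $\err_j=\min_i|\widehat k_i-k_j|$, with $\err_j=N$ if $\widehat m=0$.

\begin{theorem}\label{rate}
There are positive constants $c,C,C_0,\kappa_0$, depending only on $(p,A,\beta,L)$, with the following property. Suppose that Assumption M holds, that $\kappa\ge\kappa_0$ and that
\begin{equation}\label{spacing}
n_jI_j\ge C_0\,\kappa\,z(n_j)\qquad\text{for }j=1,\dots,m.
\end{equation}
Then $\widehat m=m$ on an event $\Omega$ with $\PP(\Omega)\ge1-C(\log N)^{-c\kappa}$. Moreover, for all $j$ and $x\ge0$,
\[
\PP\big(\Omega\cap\{I_j|\widehat k_j-k_j|>C\ell+x\}\big)\le Ce^{-cx},\qquad
\EE\,\err_j^2\le C\ell^2I_j^{-2}.
\]
\end{theorem}

The estimator does not involve $m$, $\beta$, $L$ or the jumps. If $\kappa$ tends to infinity, however slowly, then $\kappa\ge\kappa_0$ eventually holds for every $L$ and every $\beta\le2p-A-2$. We have not tried to make $\kappa_0$ numerically small. For fixed $\ell$, a union bound gives $\max_jI_j|\widehat k_j-k_j|=O_P(\log(m+1))$.

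\begin{theorem}\label{sharp}
There is a sequence $\varepsilon_\ell\to0$, depending on $(p,A,\beta,L)$ and $(r_i)$, with the following property. Fix $\ell$. Consider models indexed by $N\to\infty$ that satisfy Assumption D and the assumptions of Theorem \ref{rate}, where $\kappa$ may depend on $N$. If $j=j_N$ is such that
\begin{equation}\label{small}
\Delta_j\to0\qquad\text{and}\qquad\frac{n_jI_j}{\kappa\,z(n_j)}\to\infty,
\end{equation}
then $\ \limsup_{N\to\infty}I_j^2\,\EE\,\err_j^2\le16\zeta(3)+\varepsilon_\ell$.
\end{theorem}

\subsection{Optimality}

\begin{theorem}\label{lower}
Let $\alpha\in(-1,A)$ be other than an odd integer. Let $\Delta=\Delta_N\to0$ with $NI(\Delta)\to\infty$. For large $N$ there is a family of models satisfying Assumptions M and D with $m=1$, $\alpha_0=\alpha+\Delta/2$ and $\alpha_1=\alpha-\Delta/2$, which differ only by the value of $k_1\in[N/3,2N/3]$, such that
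\[
\liminf_{N\to\infty}\ I(\Delta)^2\max_{k_1}\EE\,\err_1^2\ge16\zeta(3)
\]
for every procedure with $\max_{k_1}\PP(\widehat m\ne1)\to0$.
\end{theorem}

Let $\mathcal P_N$ be the class of models satisfying Assumptions M and D with $\Delta_j\ge\Delta_N$ and $n_j\ge n_N$ for all $j$. Say that a procedure {\em counts consistently} if $\sup_{\mathcal P_N}\PP(\widehat m\neq m)\to0$.

\begin{corollary}\label{minimax}
Let $\Delta_N\to0$, $n_N\le N/3$ and $n_NI(\Delta_N)/z(n_N)\to\infty$. Among the procedures that count consistently, the smallest achievable value of $\sup_{\mathcal P_N}\max_j\EE\,\err_j^2$ is
\[
\big(1+o(1)\big)\,\frac{16\,\zeta(3)\,(2L)^{2/\beta}}{K_\beta^2\ \Delta_N^{4+2/\beta}} .
\]
It is attained by the estimator above when $\kappa$ and $\ell$ tend to infinity slowly enough.
\end{corollary}

A condition such as \eqref{spacing} is also necessary.

\begin{proposition}\label{fano}
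There are $C,\Delta^0>0$, depending only on $(\beta,L)$, with the following property. For $\Delta\le\Delta^0$, any integer $n\le N/6$ and any procedure, some model satisfying Assumptions M and D with $m=2$, $\Delta_1=\Delta_2=\Delta$ and $n_1=n_2=n$ has
\[
\PP\big(\widehat m=2,\ |\widehat k_1-k_1|\le n\big)\le\frac{CnI(\Delta)+\log2}{\log\lfloor N/(3n)\rfloor}.
\]
\end{proposition}

Since $z(n)=\log(N/n)+\log\log N$, condition \eqref{spacing} with $\kappa=\kappa_0$ is optimal up to a constant when $n\le N/\log N$. For longer segments we do not claim that the term $\log\log N$ is needed.

\section{Applications}\label{appli}

We take $A=3$, $p=4$ and $\ell$ fixed. When $k_j=N\tau_j+O(1)$ for fixed $0<\tau_1<\dots<\tau_m<1$, we put $\widehat\tau_j=\widehat k_j/N$.

\subsection{Piecewise long memory processes}

In \cite{BK} the segments are stationary with spectral densities $|\lambda|^{-D_j}f_j^*(\lambda)$, where $0<D_j<1$, $D_j\ne D_{j-1}$, $f_j^*(0)>0$ and $|f_j^*(\lambda)-f_j^*(0)|\le C_2\lambda^2$. Fractional Gaussian noises and FARIMA processes are examples. Assumption M holds with $\alpha_j=D_j$, $\beta=2$ and $L=\max_jC_2/f_j^*(0)$, so Theorem \ref{rate} gives the following.

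\begin{corollary}\label{LRD}
Let $m$ and the $\tau_j$ be fixed.
\begin{enumerate}
\item If the spectral densities are fixed and $\kappa=\max(4p,\log N)$, then $\PP(\widehat m=m)\to1$ and $\max_j|\widehat\tau_j-\tau_j|=O_P(1/N)$.
\item Let the spectral densities depend on $N$, with $L$ bounded and $\min_j\Delta_j\,(N/\log\log N)^{2/5}\to\infty$. If $\kappa\to\infty$ slowly enough, then $\PP(\widehat m=m)\to1$ and $\widehat k_j-k_j=O_P(\Delta_j^{-5/2})$.
\end{enumerate}
\end{corollary}

Theorem \ref{lower} applies around every $D\in(0,1)$, so the exponent $5/2$ cannot be lowered on any subinterval of memory parameters.

\subsection{Piecewise self-similar processes}

Suppose that on the $j$-th segment $X$ is an FBM with Hurst parameter $H_j\in[H_{\min},1)$, where $H_{\min}>0$ and $H_j\ne H_{j-1}$. Its variance and its starting value are arbitrary. The path may therefore restart from zero at each change, as in \cite{BK}, or be continuous. The usual formula for the spectral density of fractional Gaussian noise gives Assumption M with $\beta=1$,
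\[
\alpha_j=2H_j+1,\qquad g_j(\lambda)=\sum_{k\ne0}\Big|\frac{\lambda}{\lambda+2k\pi}\Big|^{\alpha_j},
\]
and $L$ depending only on $H_{\min}$. Here the functions $g_j$ do not hide the jump, and the estimator takes advantage of this without any modification.

\begin{corollary}\label{FBM}
For a piecewise FBM, Theorem \ref{rate} holds with $I_j$ replaced by $(H_j-H_{j-1})^2$ and with constants depending only on $H_{\min}$. In particular, let $m$, the $\tau_j$ and the $H_j\in(0,1)$ be fixed, and let $\kappa=\max(4p,\log N)$. Then $\PP(\widehat m=m)\to1$ and $\max_j|\widehat\tau_j-\tau_j|=O_P(1/N)$.
\end{corollary}

\section{Proofs}\label{proofs}

In the proofs of the upper bounds, $c$ and $C$ are positive constants depending only on $(p,A,\beta,L)$. When $j$ is fixed we write $\Delta,I$ for $\Delta_j,I_j$, and we use the indices $-$ and $+$ for the regimes $j-1$ and $j$. Put
\[
\theta(a)=\log\frac{v_+(a)}{v_-(a)},\qquad
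d(a)=\frac{v_+(a)-v_-(a)}{v_+(a)+v_-(a)}=\tanh\frac{\theta(a)}2 .
\]
We use two standard facts about a centred quadratic form of a Gaussian vector, written as $\sum\mu_i(\mathcal N_i^2-1)$ with independent standard normal $\mathcal N_i$. Its $L^4$ norm is at most a universal multiple of its $L^2$ norm. A sequence of such forms is asymptotically normal if the variances converge and $\max_i|\mu_i|\to0$.

We begin with four lemmas.

\begin{lemma}\label{var}
The spectral density of $e^{(j)}(a,\cdot)/\sqrt{v_j(a)}$ is bounded by $Ca$, and
\begin{equation}\label{theta}
\Big|\theta(a)-\log\frac{\sigma_+^2}{\sigma_-^2}-(\alpha_+-\alpha_-)\log a\Big|\le C(\Delta+a^{-\beta}).
\end{equation}
There is a dyadic $a^*\in[c\Delta^{-1/\beta},C\Delta^{-1/\beta}]$ such that
\begin{equation}\label{astar}
\frac{d(a^*)^2}{a^*}\ge cI,\qquad
|d(a)|\le C|d(a^*)|\Big(1+\log\frac a{a^*}\Big)\quad\text{for }a\ge a^*.
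\end{equation}
\end{lemma}

\begin{proof}
Let $w_a(\xi)=(2\sin(\xi/2))^{4p}\big(2a\sin(\xi/2a)\big)^{-2p}$. On $(0,\pi a]$ we have
\[
w\le w_a\le(\pi/2)^{2p}w\le C\min(\xi^{2p},\xi^{-2p}),
\]
and $w_a\to w$ as $a\to\infty$. The spectral density of $e^{(j)}(a,\cdot)$ at $\xi/a$ is $a\,w_a(\xi)f_j(\xi/a)$. Therefore
\begin{equation}\label{cov}
\EE\,e^{(j)}(a,0)e^{(j)}(a,u)=2\int_0^{\pi a}w_a(\xi)f_j(\xi/a)\cos(u\xi/a)\,d\xi .
\end{equation}
In particular $v_j(a)=\sigma_j^2a^{\alpha_j}M_j(a)$, where $M_j(a)=2\int_0^{\pi a}w_a(\xi)\xi^{-\alpha_j}(1+g_j(\xi/a))\,d\xi$.

Since $2p\ge A+\beta+2$, we have $M_j(a)\le C$. The integrand is nonnegative, and $1+g_j(\xi/a)\ge1/2$ for $\xi\le\min(1,(2L)^{-1/\beta})$, so $M_j(a)\ge c$. The normalized spectral density is thus at most $Ca\,w(\xi)\xi^{-\alpha_j}(1+\xi^\beta)\le Ca$. The bounds $|\xi^{-\alpha_+}-\xi^{-\alpha_-}|\le\Delta|\log\xi|(\xi^A+\xi^{-A})$ and $|g_\pm(\xi/a)|\le La^{-\beta}\xi^\beta$ give $|M_+(a)-M_-(a)|\le C(\Delta+a^{-\beta})$. This proves \eqref{theta}.

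Let $a_0$ be the smallest dyadic integer not less than $\Delta^{-1/\beta}$. For $a\ge a_0$ the right side of \eqref{theta} is at most $C\Delta$. Hence $|\theta(C'a_0)-\theta(a_0)|\ge2\Delta$ for a large enough dyadic constant $C'$. One of the scales $a_0$, $C'a_0$, which we call $a^*$, then satisfies $|\theta(a^*)|\ge\Delta$. As $\Delta\le2A$, it has the stated order and $|d(a^*)|\ge c\Delta$. Finally, for $a\ge a^*$, \eqref{theta} gives $|d(a)-d(a^*)|\le\Delta\log(a/a^*)+C\Delta$. These two facts prove \eqref{astar}.
\end{proof}

\begin{lemma}\label{conc}
Let $Y_t=e^{(j)}(a,t)/\sqrt{v_j(a)}$. For all $n\ge1$, $u\in\ZZ$ and $0<\varepsilon\le1$,
\begin{gather}
\Big\|\sum_{t=1}^n(Y_tY_{t+u}-\EE Y_0Y_u)\Big\|_{4}\le C\sqrt{an},\label{mom}\\
\PP\Big(\sup_{n'\ge n}\Big|\frac1{n'}\sum_{t=1}^{n'}Y_t^2-1\Big|\ge\varepsilon\Big)\le Ce^{-cn\varepsilon^2/a}.\label{dev}
\end{gather}
\end{lemma}

\begin{proof}
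The spectral density of $Y$ has integral one and is at most $Ca$. By Parseval's identity, the squared covariances sum to at most $Ca$. Isserlis' formula then bounds the variance of the sum in \eqref{mom} by $Can$, which proves \eqref{mom}.

By dyadic chaining, the $L^4$ norm of $\max_{n'\le2n}|\sum_{t\le n'}(Y_t^2-1)|$ is at most $C\sum_{l\ge0}2^{l/4}\sqrt{an2^{-l}}\le C\sqrt{an}$. Hence
\[
F=\max_{n\le n'\le2n}\Big|\Big(\sum_{t=1}^{n'}Y_t^2\Big)^{1/2}-\sqrt{n'}\Big|
\]
has mean at most $C\sqrt a$. The covariance matrix of $(Y_t)_{1\le t\le2n}$ has norm at most $Ca$, so $F$ is a $C\sqrt a$-Lipschitz function of a standard Gaussian vector. A deviation of size $\varepsilon/2$ for some $n'\in[n,2n]$ implies $F\ge\varepsilon\sqrt n/6$. By Gaussian concentration this has probability at most $Ce^{-cn\varepsilon^2/a}$. We may assume $n\varepsilon^2\ge a$, and summing over $n,2n,4n,\dots$ gives \eqref{dev}.
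\end{proof}

\begin{lemma}\label{fourier}
Let $a\to\infty$ and $n/a\to\infty$ as $N\to\infty$. Let $\varphi_N$ be supported in $[-\pi a,\pi a]$ and converge in $L^2(\RR)$. Then $\gamma_N(u)=\int e^{iu\xi/a}\varphi_N(\xi)\,d\xi$ satisfies
\[
\sum_{u\in\ZZ}|\gamma_N(u)|^2=2\pi a\|\varphi_N\|_2^2,\qquad
\sum_{u\in\ZZ}\min(1,|u|/n)\,|\gamma_N(u)|^2=o(a).
\]
\end{lemma}

\begin{proof}
The first relation is Parseval's identity. By this identity and density, it is enough to prove the second one for a fixed smooth function with compact support. In that case $|\gamma_N(u)|=O((1+|u|/a)^{-2})$, and the sum is $O(a^2/n)$.
\end{proof}

Let $W$ be a two-sided standard Brownian motion, and put
\[
Z(u)=e^{W(u)-|u|/2},\qquad
\Xi(x,y)=\frac{\int_{-x}^yuZ(u)\,du}{\int_{-x}^yZ(u)\,du},\qquad
\Xi^*_s=\sup_{x,y\ge s}|\Xi(x,y)| .
\]
Rubin and Song \cite{RS} proved that $\EE\,\Xi(\infty,\infty)^2=16\zeta(3)$.

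\begin{lemma}\label{pitman}
$\EE(\Xi_s^*)^2\to16\zeta(3)$ as $s\to\infty$.
\end{lemma}

\begin{proof}
Outside an event of probability at most $Ce^{-ct}$, we have $Z(u)\le e^{-|u|/4}$ for all $|u|\ge t$, and $\int_{-1}^1Z\ge e^{-t/8}$. In that case $\Xi_1^*\le t+C$. Hence $\Xi_1^*$ is square integrable. Since $\Xi_s^*$ decreases to $|\Xi(\infty,\infty)|$ almost surely, dominated convergence applies.
\end{proof}

\begin{proof}[Proof of Theorem \ref{rate}]
{\em 1/ The event $\Omega$.} Let $\Omega$ be the event that
\begin{equation}\label{good}
|S_B(a)/v_j(a)-1|\le\nu_h(a)/8
\end{equation}
for every $j$, every block $B\subset(k_j,k_{j+1}]$ of any length $h$, and every dyadic $a$ with $\nu_h(a)<1$. By \eqref{dev}, each of these inequalities fails with probability at most $C(h/(N\log N))^{c\kappa}$. There are at most $N/h$ blocks of length $h$ and at most $2\log N$ scales. Summing over $h$ gives $\PP(\Omega^c)\le C(\log N)^{-c\kappa}$, with a smaller $c$, if $\kappa_0$ is large.

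Suppose that $B_-$ and $B_+$ lie in the segments $j-1$ and $j$ and satisfy \eqref{good} at the scale $a$. Then $|\log(S_{B_\pm}(a)/v_\pm(a))|\le\nu_h(a)/4$, so
\begin{equation}\label{dhat}
|\widehat d(a)-d(a)|\le\nu_h(a)/4 .
\end{equation}
In particular, $a$ is significant if $\nu_h(a)\le|d(a)|/2$. If $a$ is significant, then
\begin{equation}\label{ratio}
3/4\le d(a)/\widehat d(a)\le5/4 .
\end{equation}
For two blocks in the same segment, \eqref{dhat} holds with $0$ in place of $d(a)$. So on $\Omega$ every flagged window contains a change instant.

\smallskip{\em 2/ Isolation.} Let $h_j$ be the smallest dyadic $h\ge2$ with $\nu_h(a^*)\le|d(a^*)|/2$. For $h\in[n_j/64,n_j]$ we have $z(h)\le6z(n_j)$. By \eqref{spacing} and \eqref{astar}, if $C_0$ is large, then $n_j\ge128$ and all these $h$ satisfy $\nu_h(a^*)\le|d(a^*)|/2$. Together with the minimality of $h_j$ and $z\le2\log N$, this gives
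\[
h_j\le n_j/32,\qquad h_j\le C\kappa I^{-1}\log N .
\]
Consider the window of length $3h_j$ whose middle block contains $k_j$. It is flagged as soon as its two outer blocks satisfy \eqref{good} at the scale $a^*$. It then meets a retained window of length at most $3h_j$, which lies within distance $6h_j$ of $k_j$.

On $\Omega$ this retained window contains a change instant, which can only be $k_j$. The retained windows are disjoint and each contains a change instant. Hence on $\Omega$ we have $\widehat m=m$, $k_j\in\Win_j$ and $|\Win_j|\le3n_j/32$. It follows that $13n_j/16\le\widehat n_j\le n_j$. The blocks $B_\pm$ of Step 2 therefore have length $h\in[n_j/5,n_j/2]$. They lie in the two gaps, hence in the segments $j-1$ and $j$, and $a^*$ is significant for them.

Each estimate always belongs to the convex hull of its window. So, even outside $\Omega$, we have $\err_j\le6h_j$ unless one of two particular inequalities \eqref{good} fails. For $\kappa_0$ large this gives
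\begin{equation}\label{off}
I^2\,\EE[\err_j^2\,1_{\Omega^c}]
\le36I^2h_j^2\,\PP(\Omega^c)+CI^2N^2\Big(\frac{h_j}{N\log N}\Big)^{c\kappa}
\le C\kappa^2(\log N)^{2-c\kappa}\le\frac C{\log N}.
\end{equation}

{\em 3/ The selected scales.} Let $\mathcal S$ be the deterministic set of dyadic $a$ such that $|d(a)|a^{-\eta}\ge\frac12|d(a^*)|(a^*)^{-\eta}$ for some $\eta\in[1/8,1/4]$. By \eqref{ratio}, on $\Omega$ every $\widehat a(\eta)$ belongs to $\mathcal S$. The second part of \eqref{astar} shows that $a\le Ca^*$ on $\mathcal S$. The definition of $\mathcal S$ also gives $d(a)^2/a\ge\frac14(a^*/a)^{1-2\eta}d(a^*)^2/a^*$. Thus
\begin{equation}\label{S}
a\le Ca^*\qquad\text{and}\qquad d(a)^2/a\ge c\,(a^*/a)^{1/2}I\qquad\text{for }a\in\mathcal S .
\end{equation}

{\em 4/ Location.} Fix $a\in\mathcal S$ and drop it from the notation. Let $\Omega_a$ be the event that $\Omega$ holds and $a$ is significant. Put $\bar v=(v_-+v_+)/2$ and $\bar S=(S_{B_-}+S_{B_+})/2$. On $\Omega_a$, \eqref{good} and \eqref{ratio} give $|\bar S-\bar v|\le|d|\bar v/6$, while $|v_\pm-\bar v|=|d|\bar v$. So $\bar S$ lies between $v_-$ and $v_+$, with $|\bar S-v_\pm|\ge|d|v_\pm/3$. Moreover $\widehat d$ has the sign of $d$.

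If $\check k>k_j$, compare the criterion of Step 3 at $\check k$ and at $k_j$. The average of $e^{(j)}(a,t)^2$ over $(k_j,\check k]$ must be on the same side of $\bar S$ as $v_-$, so it differs from $v_+$ by at least $|d|v_+/3$. If $\check k<k_j-2pa$, compare instead with the point $k_j-2pa\in\Win_j$. The average of $e^{(j-1)}(a,t)^2$ over $(\check k,k_j-2pa]$ then differs from $v_-$ by at least $|d|v_-/3$. Neither comparison involves a coefficient that overlaps two segments. Applying \eqref{dev} forwards and backwards in time, and using $|d|\le1$, we obtain
\begin{equation}\label{check}
\PP\big(\Omega_a\cap\{|\check k-k_j|>xa/d^2\}\big)\le Ce^{-cx}.
\end{equation}
Since $k_j\in\Win_j$, the projection in Step 4 does not increase the error. So on $\Omega_a$, by \eqref{ratio},
\begin{equation}\label{tilde}
|\widetilde k-k_j|\le|\check k-k_j|+2\ell a/d^2 .
\end{equation}
The estimator $\widehat k_j$ is a convex combination of the $\widetilde k(a)$, and $Ia/d(a)^2\le C$ on $\mathcal S$. For $x\ge1$, \eqref{S}--\eqref{tilde} give
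\[
\PP\big(\Omega\cap\{I|\widehat k_j-k_j|>C\ell+x\}\big)\le\sum_{a\in\mathcal S}Ce^{-cx(a^*/a)^{1/2}}\le Ce^{-cx}.
\]
Integrating this bound and adding \eqref{off} completes the proof.
\end{proof}

\begin{proof}[Proof of Theorem \ref{sharp}]
By Theorem \ref{rate} we may assume that $\ell$ is large, and by \eqref{off} we may work on $\Omega$. The constants $c,C$ do not depend on $\ell$. The symbols $O$, $o$ and $\asymp$ may depend on $\ell$ and on the sequence of models.

\smallskip{\em 1/ Reduction to a deterministic scale.} By \eqref{small} and \eqref{S}, $\nu_h(a)/|d(a)|\to0$ uniformly on $\mathcal S$. So for large $N$, on $\Omega$, all scales of $\mathcal S$ are significant and $\widehat d/d\to1$ uniformly on $\mathcal S$. Up to its endpoints, the set of $\eta$ with $\widehat a(\eta)=a$ is the interval defined by
\[
\log|\widehat d(a)|-\log|\widehat d(a')|\ge\eta\log(a/a')\qquad\text{for all }a'\in\mathcal S\setminus\{a\}.
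\]
Define deterministic weights $\pi(a)$ in the same way, with $d$ in place of $\widehat d$. Since $|\log(a/a')|\ge\log2$, the endpoints move by $o(1)$. Hence $\max_a|\widehat\pi(a)-\pi(a)|=o(1)$, uniformly on $\Omega$.

Let $\mathcal R(a)=I^2\EE[1_\Omega(\widetilde k(a)-k_j)^2]$. By \eqref{S}--\eqref{tilde}, $\mathcal R(a)\le C\ell^2(Ia/d(a)^2)^2\le C\ell^2a/a^*$, so $\sum_{a\in\mathcal S}\mathcal R(a)=O(1)$. Jensen's inequality gives
\[
I^2\EE[1_\Omega(\widehat k_j-k_j)^2]\le\sum_{a\in\mathcal S}(\pi(a)+o(1))\mathcal R(a)\le\max_{a\in\mathcal S}\mathcal R(a)+o(1).
\]
Let $a=a_N$ attain this maximum, and write $d=d(a)$. It suffices to show that every subsequence has a further subsequence along which $\limsup\mathcal R(a)\le16\zeta(3)+\varepsilon_\ell$. If $Ia/d^2\to0$, then $\mathcal R(a)\to0$. We may therefore assume $d^2/a=O(I)$. By \eqref{S}, this implies $a\asymp1/\lambda_\Delta$ and $|d|\asymp\Delta$.

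\smallskip{\em 2/ The jump in the mean of $R_t$.} We treat the case $\alpha_+>\alpha_-$. In the other case the signed jump $-\Delta$ replaces $\Delta$ in the definitions of $b_N$, $y_N$ and $\delta$, and nothing else changes. Define $b_N$ and $y_N$ by
\[
\sigma_+^2/\sigma_-^2=(e^{b_N}\lambda_\Delta)^\Delta,\qquad
(g_+-g_-)(\lambda_\Delta x)=\Delta x^\beta y_N(x),
\]
with $y_N(x)=0$ for $x>\pi/\lambda_\Delta$. Then $|y_N|\le1$, and \eqref{theta} gives
\begin{equation}\label{b}
|b_N|\le|\theta(a)|/\Delta+|\log(a\lambda_\Delta)|+C\big(1+(a\lambda_\Delta)^{-\beta}\big)=O(1).
\end{equation}
Along a subsequence, $\alpha_\pm\to\alpha$, $a\lambda_\Delta\to\rho\in(0,\infty)$, $b_N\to b$, $\chi_j^0\to\chi^0$, and $y_N\to y$ in the weak$^*$ topology of $L^\infty(0,\infty)$. Put
\[
\phi(x)=b-\log x+x^\beta y(x),\qquad\text{so that}\qquad\int_0^\infty\phi^2\ge2\pi K_\beta
\]
by \eqref{I}. At $\lambda=\lambda_\Delta x$ we have
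\[
\frac{f_+(\lambda)-f_-(\lambda)}{\Delta\,\sigma_-^2\lambda^{-\alpha_-}}
=\frac{e^{\Delta(b_N-\log x)}-1}{\Delta}\,\big(1+g_+(\lambda)\big)+x^\beta y_N(x).
\]
The first term on the right tends to $b-\log x$ and is $O(x^{-1/2}+x^{\beta+1/2})$. Let $R_t^\pm$ be the vector $R_t$ computed from the stationary coefficients of the regime $\pm$. Substitute $\xi=a\lambda_\Delta x$ in \eqref{cov}. Dominated convergence and the weak$^*$ convergence of $y_N$ give
\begin{equation}\label{delta}
\frac{\EE R_t^+-\EE R_t^-}{\Delta\,v_-}\to\delta,\qquad
\delta_i=\int_0^\infty q_\alpha(\xi)\cos(r_i\xi)\,\phi(\xi/\rho)\,d\xi .
\end{equation}
In particular $\delta_1=\lim2d/\Delta\ne0$. Write $\Gamma=\Gamma(\alpha)$ and $J=\Delta^2\delta'\Gamma^{-1}\delta/a$. Since $\delta'\Gamma^{-1}\delta\ge\delta_1^2/\Gamma_{11}$, we get
\begin{equation}\label{J}
J\ge c\,d^2/a\ \text{ for large }N,\qquad
J/I\to\mathcal E_\ell:=\frac{\delta'\Gamma^{-1}\delta}{\rho K_\beta}.
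\end{equation}

{\em 3/ The limit of the weights.} On $\Omega$, $B_-$ and $B_+$ belong to a bounded collection of deterministic blocks. These lie in the two segments and have lengths of order $n_j$, and $n_j\Delta^2/a\to\infty$. Hence \eqref{mom} gives
\begin{equation}\label{pilot}
\bar R_\pm=\EE R_t^\pm+o_P(\Delta v_-),\qquad S_{B_-}(a)/v_-\to1,\qquad\widehat\alpha\to\alpha
\end{equation}
in probability. For the last relation we also used $v_-(2a)/v_-(a)\to2^\alpha$.

Let $\mathbb B_N(u)$ be $\sqrt{J/a}$ times the sum of $(R_t^\pm-\EE R_t^\pm)/v_-$ over the $t$ between $k_j$ and $k_j+u/J$, where $\pm$ is the sign of $u$. We claim that $\mathbb B_N$ converges in law, uniformly on compact sets, to a two-sided Brownian motion with covariance $|u|\Gamma$.

The covariances and cross-covariances of the two sequences $e^\pm(a,\cdot)/\sqrt{v_-}$ have the form of Lemma \ref{fourier}. By dominated convergence, the limit of $\varphi_N$ for the covariances is $\frac12q_\alpha(|\xi|)$. By Assumption D, the limit for the cross-covariances is the same function multiplied by $\chi^0$ or $\overline{\chi^0}$, according to the sign of $\xi$. Take $n=1/J\asymp a/\Delta^2$. By Isserlis' formula, the covariance of two components of $R_t^\pm/v_-$ and $R_s^\pm/v_-$ is a sum of two products $\gamma_N(s-t+u_1)\gamma_N(s-t+u_2)$, with shifts $u_1,u_2=O(a)=o(n)$.

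In two disjoint intervals of lengths $O(n)$, the number of pairs with $s-t=u$ is $O(\min(|u|,n))$. By Lemma \ref{fourier} and the Cauchy--Schwarz inequality, the two sums then have covariance $o(an)$, whether or not they belong to the same regime. For one interval of length $n'=O(n)$, the number of pairs is $n'-\min(|u|,n')$. The same bound and Parseval's identity give the covariance matrix $n'a\Gamma+o(an)$. So the covariances of $\mathbb B_N$ have the claimed limits.

A linear combination of values of $\mathbb B_N$ is a centred quadratic form with a matrix of norm $O(\sqrt{J/a})$, in a Gaussian vector whose covariance matrix has norm $O(a)$. Hence $\max|\mu_i|=O(\sqrt{Ja})=O(\Delta)$, which gives asymptotic normality. Tightness follows from \eqref{mom}, and the claim is proved.

Now replace $R_t$ in \eqref{Lambda} by $R_t^-$ for $t\le k_j$ and by $R_t^+$ for $t>k_j$, and omit the truncation. By \eqref{delta} and \eqref{pilot}, the increment of the cumulative sum from $k_j$ to $k_j+u/J$ is then
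\[
-\mathrm{sgn}(u)\,\frac{\delta'\Gamma^{-1}\mathbb B_N(u)}{(\delta'\Gamma^{-1}\delta)^{1/2}}-\frac{|u|}2+o_P(1),
\]
uniformly on compact sets. This converges in law to $\log Z(u)$.

Both modifications are negligible. The replacement affects $O(a)$ values of $t$, whose terms $\Lambda_t$ sum to $O(\sqrt\Delta)$ because of the truncation. The range contains $O(\Delta^{-2-1/\beta})$ stationary Gaussian coefficients, so the modified terms are uniformly $O_P(\Delta\log(1/\Delta)/a)$. Thus $O(a)$ of them sum to $o_P(1)$, and with probability tending to one none of them reaches the truncation level. Hence the cumulative sums of the actual $\Lambda_t$ also converge to $\log Z$.

\smallskip{\em 4/ The risk.} Suppose that $|\check k-k_j|\le\ell a/(4d^2)$. By \eqref{ratio} and \eqref{J}, the range used in Step 4 is then $[k_j-x_1/J,k_j+x_2/J]$ with $c\ell\le x_1,x_2\le\bar x$, for some $\bar x$ not depending on $N$. So $J|\widetilde k-k_j|$ is at most the supremum, over these $x_1,x_2$, of the absolute value of the rescaled weighted mean. This supremum is bounded by $\bar x$. By part 3/ and the continuous mapping theorem, it converges in law to a variable not exceeding $\Xi^*_{c\ell}$.

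If $|\check k-k_j|>\ell a/(4d^2)$, then $|\widetilde k-k_j|\le9|\check k-k_j|$ by \eqref{tilde}. By \eqref{S} and \eqref{check}, this case contributes at most $Ce^{-c\ell}$ to $\mathcal R(a)$. Hence
\begin{equation}\label{risk}
\limsup\mathcal R(a)\le\mathcal E_\ell^{-2}\,\EE(\Xi_{c\ell}^*)^2+Ce^{-c\ell}.
\end{equation}

{\em 5/ A uniform lower bound on $\mathcal E_\ell$.} Suppose that $\mathcal E_\ell<1$. Then \eqref{J} gives $d^2/a\le CI$ for large $N$. By \eqref{S} and \eqref{b}, $\rho\in[1/C,C]$ and $|b|\le C$. So $(\alpha,\rho,b,y)$ lies in a compact set $\mathcal C$ that depends neither on $\ell$ nor on the sequence of models; here $y$ ranges over the unit ball of $L^\infty$ with the weak$^*$ topology. Formulas \eqref{delta} and \eqref{J} define $\mathcal E_\ell$ as a continuous function on $\mathcal C$. Moreover
\[
\delta'\Gamma^{-1}\delta=\sup_T\frac{\big(\int_0^\infty\phi(\xi/\rho)q_\alpha(\xi)T(\xi)\,d\xi\big)^2}{2\pi\int_0^\infty q_\alpha^2T^2},
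\]
where $T$ ranges over the nonzero linear combinations of $\cos(r_i\xi)$, $i\le\ell$. This quantity increases with $\ell$ to a limit $Q$.

We show that $Q\ge\rho K_\beta$ at every point of $\mathcal C$. We may assume $Q<\infty$. By the Riesz representation theorem, there is $\widetilde\phi\in L^2(0,\infty)$ with $\|\widetilde\phi\|_2^2=2\pi Q$ such that the cosine transform of $(\phi(\cdot/\rho)-\widetilde\phi)q_\alpha$ vanishes at every $r_i$. This function is integrable, the $r_i$ are dense in $[0,\infty)$, and $q_\alpha>0$ almost everywhere. Hence $\widetilde\phi=\phi(\cdot/\rho)$, and $2\pi Q=\rho\int\phi^2\ge2\pi\rho K_\beta$.

So $\min(1,\mathcal E_\ell)$ increases to $1$ on $\mathcal C$, and the convergence is uniform by Dini's theorem. Together with \eqref{risk} and Lemma \ref{pitman}, this proves the theorem.
\end{proof}

\begin{proof}[Proof of Theorem \ref{lower}]
Constants may now depend on $\alpha$. We write $I=I(\Delta)$, and $|\lambda|$ denotes the distance from $\lambda$ to $2\pi\ZZ$ when $\lambda$ is a frequency.

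\smallskip{\em 1/ The two spectral densities.} Let $b$ attain the minimum in \eqref{I}. Let $G$ be the even function given for $x>0$ by
\[
G(x)=\mathrm{sgn}(b-\log x)\big(|b-\log x|-x^\beta\big)_+ .
\]
It has compact support and $\int_0^\infty G^2=2\pi K_\beta$. The difference $T(x)=G(x)-(b-\log x)$ satisfies $|T|=\min(x^\beta,|b-\log x|)$. There is $C_1$ such that, for $\Delta\le\beta$ and all $x>0$,
\[
|e^{\pm\Delta T/2}-1|\le\tfrac\Delta2|T|e^{\Delta|T|/2}\le\tfrac\Delta2e^{C_1\Delta}x^\beta .
\]
Indeed, $T$ is bounded on bounded sets, and $|T|e^{\beta|T|/2}\le x^\beta$ for large $x$. Put
\[
a=e^{-C_1\Delta/\beta}/\lambda_\Delta,\qquad U(\lambda)=\Delta G(a|\lambda|),\qquad
f_0=|\lambda|^{-\alpha}e^{U/2},\qquad f_1=|\lambda|^{-\alpha}e^{-U/2}.
\]
Since $\frac\Delta2e^{C_1\Delta}a^\beta=L$, these functions have the form required in Assumption M, with exponents $\alpha\pm\Delta/2$.

The Hilbert transform $\mathcal HG$ is bounded. Indeed, $G(x)-\frac12\log(1+x^{-2})$ is H\"older continuous and integrable, and the transform of $\frac12\log(1+x^{-2})$ is $\arctan(1/x)$. Also $\mathcal HG(x)=O(1/|x|)$, because $G$ is integrable with compact support. Let $\widetilde U$ be the conjugate function of $U$ on the circle. Comparing the kernels $\frac12\cot(s/2)$ and $1/s$ gives $\widetilde U(\lambda)=\Delta\,\mathcal HG(a\lambda)+O(\Delta/a)$, uniformly on $[-\pi,\pi]$.

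Set $\Phi=e^{(U+i\widetilde U)/2}-1$. For any fixed $\varsigma\in(0,1/2)$ and small $\Delta$, it follows that
\begin{equation}\label{Phi}
\frac{|\Phi(x/a)|}\Delta\le C\min(|x|^{-\varsigma},|x|^{-1})\ \text{ for }|x|\le\pi a,\qquad
\frac{\Phi(x/a)}\Delta1_{|x|\le\pi a}\to\frac{G+i\mathcal HG}2\ \text{ in }L^2(\RR).
\end{equation}

{\em 2/ The models.} Write $\alpha=2p'+\alpha'$ with $|\alpha'|<1$ and $p'\in\{0,\dots,p\}$. For $j=0,1$, let $\Psi_j$ be the outer function with $|\Psi_j|^2=2\pi|1-e^{i\lambda}|^{2p'}f_j$. Both $\Psi_j$ and $1/\Psi_j$ are transfer functions of real causal square-summable filters, which we denote by the same symbols. We have
\begin{equation}\label{Psi}
\Psi_0=(1+\Phi)\Psi_1,\qquad
\Psi_1=(1-e^{i\lambda})^{-\alpha'/2}\,\Theta\,e^{-(U+i\widetilde U)/4}.
\end{equation}
Here $\Theta$ is a fixed outer function whose log-modulus is Lipschitz on the circle, so it is continuous and does not vanish.

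Move the origin of time to $\lfloor N/2\rfloor$, and let $\epsilon$ be a standard Gaussian white noise. In the model with change instant $k$, let $\nabla^{p'}X_t$ equal $(\Psi_0\epsilon)_t$ for $t\le k$ and $(\Psi_1\epsilon)_t$ for $t>k$, with the first $p'$ observations equal to zero. Assumption M holds. So does Assumption D, because $|\chi_1-1|\le\|\widetilde U\|_\infty\le C\Delta\le\sqrt\Delta$.

We only use the values $k=\lfloor u/I\rfloor$ with $u\ge0$ fixed, which are $o(N)$. Let $\Pi_k$ be the projection of $\ell^2(\ZZ)$ on the coordinates $1,\dots,k$. Define an operator of finite rank and a sequence $Y$ by
\[
Q_k=\Psi_1^{-1}\Pi_k(\Psi_0-\Psi_1),\qquad Y=\epsilon+Q_k\epsilon .
\]
By causality, $Q_k\epsilon$ vanishes at times $t\le0$. So $\nabla^{p'}X_t$ equals $(\Psi_0Y)_t$ for $t\le0$ and $(\Psi_1Y)_t$ for $t>0$. The sample is thus a function of $Y$ that does not depend on $k$, and it suffices to prove the bound when $Y$ is observed. The covariance of $Y$ is $\mathrm{Id}+\Sigma_k$, where $\Sigma_k=Q_k+Q_k^*+Q_kQ_k^*$ has finite rank.

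\smallskip{\em 3/ Approximation of $Q_k$.} Let $u>0$, so that $k\asymp a/\Delta^2$. In the frequency domain, $Q_k-\Pi_k\Phi$ has the kernel
\[
\frac1{2\pi}\sum_{t=1}^ke^{it(\lambda-\mu)}\Big(\frac{\Psi_1(\mu)}{\Psi_1(\lambda)}-1\Big)\Phi(\mu).
\]
Put $\mu=x/a$ and $\lambda=\mu+s/k$, with $|x|\le\pi a$ and $|s|\le\pi k$. By \eqref{Phi}, the Hilbert--Schmidt norm satisfies
\begin{equation}\label{HS}
\|Q_k-\Pi_k\Phi\|_{HS}^2\le C\iint\Big|\frac{\Psi_1(\mu)}{\Psi_1(\lambda)}-1\Big|^2\ \frac{\min(|x|^{-2\varsigma},x^{-2})}{1+s^2}\,ds\,dx .
\end{equation}
For fixed $s$ and $x\ne0$ we have $\mu\to0$ and $\lambda/\mu\to1$, so $\Psi_1(\mu)/\Psi_1(\lambda)\to1$ by \eqref{Psi}.

To pass to the limit, choose $|\alpha'|<\gamma<\gamma'<1$ and $\varsigma<(1-\gamma')/2$. Let $\varrho=\max(|\lambda|/|\mu|,|\mu|/|\lambda|)$. Since $G(x)-\log_+(1/|x|)$ is bounded, $|\Psi_1(\mu)/\Psi_1(\lambda)|^2\le C\varrho^\gamma$ for small $\Delta$. As $k\ge a$, we have $|\lambda|/|\mu|\le1+|s|/|x|$. On the set where $|\lambda|<|\mu|/2$ we have $|s|\ge k|\mu|/2$, so the integral of $(|\mu|/|\lambda|)^{\gamma'}(1+s^2)^{-1}ds$ over this set is at most $Ck|\mu|/(1+k^2\mu^2)\le C$. Therefore
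\[
\int_{|s|\le\pi k}\frac{\varrho^{\gamma'}}{1+s^2}\,ds\le C(1+|x|^{-\gamma'}).
\]
The second factor in \eqref{HS} defines a finite measure, and the first factor is bounded in $L^{\gamma'/\gamma}$ for this measure. By uniform integrability, the right side of \eqref{HS} tends to zero.

Let $\Phi_t$ be the Fourier coefficients of $\Phi$. Lemma \ref{fourier} and \eqref{Phi} give
\[
\|\Pi_k\Phi\|_{HS}=O(1),\qquad
\|\Pi_k\Phi-\Pi_k\Phi\Pi_k\|_{HS}^2=\sum_t\min(|t|,k)\,|\Phi_t|^2\to0 .
\]
Now split $\Phi$ at $|x|=\Delta$. The inner part contributes $O(\Delta^{1/2-\varsigma})$ to the Hilbert--Schmidt norm of $\Pi_k\Phi$, and the outer part is uniformly $O(\Delta^{1-\varsigma})$. So the operator norms of $Q_k$ and $\Sigma_k$ tend to zero, and
\[
\|\Sigma_k-\Pi_k(2\,\mathrm{Re}\,\Phi)\Pi_k\|_{HS}\to0 .
\]
By \eqref{Phi}, $\frac1{2\pi}\int_{-\pi}^\pi(2\,\mathrm{Re}\,\Phi)^2\sim2K_\beta\Delta^2/a\sim2I$. With $k'=\lfloor u'/I\rfloor$, another application of Lemma \ref{fourier} gives
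\[
\tfrac12\tr(\Sigma_k\Sigma_{k'})\to\min(u,u').
\]

{\em 4/ The Bayes risk.} Diagonalize $\Sigma_k$. Under the model $k=0$, the logarithm of the likelihood ratio of the model $k$ is
\[
\tfrac12\big(\langle Y,\Sigma_kY\rangle-\tr\Sigma_k\big)-\tfrac14\tr\Sigma_k^2+o_P(1).
\]
By part 3/, these likelihood ratios converge in law, jointly for finitely many $u$, to $\mathcal L(u)=e^{W(u)-u/2}$.

Put the uniform prior on the points $u_i=iR/M$, $0\le i\le M$, with $R$ and $M$ fixed. From a given procedure, form an estimator of $u$ by projecting $I\widehat k_1$ on $[0,R]$ if $\widehat m=1$, and by taking $0$ otherwise. Its quadratic risk is at most $I^2\max_k\EE\,\err_1^2+o(1)$. The Bayes risk is the expectation, under $k=0$, of a nonnegative continuous function of the likelihood ratios. Its lower limit is therefore at least
\[
\EE\min_{v}\frac1{M+1}\sum_{i=0}^M(v-u_i)^2\mathcal L(u_i).
\]
Let $M\to\infty$, and put $\bar u=\int_0^Ru\mathcal L(u)\,du/\int_0^R\mathcal L(u)\,du$. Fatou's lemma gives the lower bound
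\[
\frac1R\int_0^R\EE\big[(\bar u-u)^2\mathcal L(u)\big]\,du=\frac1R\int_0^R\EE\,\Xi(u,R-u)^2\,du .
\]
The equality follows from the Cameron--Martin formula: under the measure with density $\mathcal L(u)$, the process $\mathcal L(u+\cdot)/\mathcal L(u)$ has the law of $Z$ on $[-u,R-u]$. As $R\to\infty$, Fatou's lemma and the result of \cite{RS} give the bound $16\zeta(3)$.
\end{proof}

\begin{proof}[Proof of Corollary \ref{minimax}]
The lower bound is Theorem \ref{lower}. For the upper bound, let $\kappa\to\infty$ with $n_NI(\Delta_N)/(\kappa z(n_N))\to\infty$. By Theorem \ref{rate} the procedure counts consistently, whatever $\ell$. Fix $\ell$ and take any sequence of models in $\mathcal P_N$ and of indices $j$. Along a subsequence, either $\Delta_j\to0$ or $\Delta_j$ stays bounded away from zero. In the first case Theorem \ref{sharp} applies, and $I(\Delta_N)\le I_j$. In the second case $I(\Delta_N)^2\EE\,\err_j^2\to0$ by Theorem \ref{rate}. So the upper limit of the normalized maximal risk is at most $16\zeta(3)+\varepsilon_\ell$. A diagonal choice of $\ell=\ell_N$ concludes.
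\end{proof}

\begin{proof}[Proof of Proposition \ref{fano}]
Let $F=e^{U/2}$ be the density $f_0$ of the proof of Theorem \ref{lower}, built with $\alpha=0$ and with $2\Delta$ in place of $\Delta$. Its exponent is $\Delta$, and $\int_{-\pi}^\pi(F-1-\log F)\le CI(\Delta)$ for small $\Delta$.

For $1\le i\le M=\lfloor N/(3n)\rfloor$, let $\PP_i$ have three independent segments, with spectral density $F$ on $((3i-2)n,(3i-1)n]$ and spectral density $1$ elsewhere. Let $\PP_0$ have spectral density $1$ throughout. Let $T_n$ be the $n\times n$ Toeplitz matrix of the Fourier coefficients of $F$. A prediction error from a finite past is at least the one from the infinite past, so the Szeg\H{o}--Kolmogorov formula gives $\log\det T_n\ge\frac n{2\pi}\int\log F$. The Kullback--Leibler divergence of $\PP_i$ from $\PP_0$ is thus
\[
\tfrac12(\tr T_n-n-\log\det T_n)\le\frac n{4\pi}\int_{-\pi}^\pi(F-1-\log F)\le CnI(\Delta).
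\]
An estimate of $k_1$ with error at most $n$ determines $i$. Fano's inequality gives the result.
\end{proof}

\begin{proof}[Proof of Corollary \ref{FBM}]
The ratios $t_k=|\lambda/(\lambda+2k\pi)|$ satisfy $t_k\le1/(2|k|-1)$. Hence $\sum_{k\ne0}t_k^\alpha|\log t_k|$ is bounded uniformly in $\lambda\in[-\pi,\pi]$ and $\alpha\ge1+2H_{\min}$, and $|g_j-g_{j-1}|\le C\Delta_j$. The right side of \eqref{theta} can therefore be replaced by $C\Delta$ for all $a\ge1$. Taking $a_0=1$ in the proof of Lemma \ref{var} gives \eqref{astar} with $\Delta^2$ in place of $I$. The proof of Theorem \ref{rate} uses $I$ only through \eqref{spacing}, \eqref{astar} and the bound $I\le C$, so it applies unchanged.
\end{proof}

\end{document}
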